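# Convergence Rates under Varying Norms and Constraints for Almost Every Basis

Claude

*Autonomous unpublished manuscript*

Let the norm and the closed constraint set of a real linear approximation problem vary and converge. For every target $f$, and almost every basis chosen from a finite-dimensional space containing $f$, the best parameters are shown to approach a single point, or a pair of opposite points, at a sharp square-root rate. No strict convexity of the norm or convexity of the constraint is needed.

---

Let $C$ be a real vector space containing $f$ and linearly independent elements $\phi_1,\dots,\phi_n$, which we call the *basis*. For $k=0,1,2,\dots$ we are given a seminorm $\|\cdot\|_k$ on $C$ and a nonempty closed set $K_k\subset\mathbb R^n$. Problem $k$ asks for the minimum over $A\in K_k$ of

$$e_k(A)=\|f-L(A)\|_k,\qquad L(A)=\sum_{i=1}^n a_i\phi_i .$$

Our hypotheses are those of Dunham [1].

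**(H1)** $\|\cdot\|_0$ is a norm, and $\|g\|_k\to\|g\|_0$ for all $g\in C$.

**(H2)** All accumulation points of sequences $B^k\in K_k$ lie in $K_0$, and each point of $K_0$ is the limit of such a sequence.

Write $v$ for the minimum in problem 0 and $M$ for the nonempty compact set on which it is attained. For $k\ge1$, let $A^k\in K_k$ solve problem $k$ to within $\varepsilon_k\ge0$, where $\varepsilon_k\to0$. With $|\cdot|$ the Euclidean norm, put $\rho=\max\{|A|:e_0(A)\le v+1\}$. We measure the perturbation by

$$\delta_k=\alpha_k+\beta_k+\varepsilon_k .$$

Here $\alpha_k$ is the maximum of $\bigl|\|g\|_k-1\bigr|$ over $g\in\operatorname{span}\{f,\phi_1,\dots,\phi_n\}$ with $\|g\|_0=1$. The number $\beta_k$ is the least $\beta\ge0$ such that each point of length at most $\rho$ in either of $K_k,K_0$ is within $\beta$ of the other set.

Extending work of Kripke [2], Dunham proved for $\varepsilon_k=0$ that accumulation points of $\{A^k\}$ exist and lie in $M$. This is contained in part (a) below. Parts (b) and (c) are the improvement.

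**THEOREM.** *Fix $f$, the norm $\|\cdot\|_0$ and the set $K_0$, and assume (H1) and (H2).*

*(a) For every basis, $\delta_k\to0$, the sequence $\{A^k\}$ is bounded, its accumulation points lie in $M$, and $e_k(A^k)=v+O(\delta_k)$.*

*(b) Let $W$ be a finite-dimensional subspace of $C$ with $f\in W$ and $\dim W\ge n$. For Lebesgue almost every basis in $W^n$, the set $M$ is a point $\{A^0\}$ or a pair $\{A^0,-A^0\}$, and there is a constant $c$ such that*

$$\operatorname{dist}(A^k,M)\le c\,\delta_k^{1/2}\qquad\text{for all large }k. \tag{1}$$

*Neither $c$ nor the exceptional set of bases depends on the choice of $\|\cdot\|_k$, $K_k$, $\varepsilon_k$, $A^k$ for $k\ge1$.*

*(c) For a basis as in (b), $M=\{A^0\}$ under any one of these conditions: $K_0$ is convex; $0\in K_0$; $K_0$ contains no pair of opposite nonzero points; $v<\|f\|_0$. The whole sequence then converges to $A^0$ at the rate (1).*

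*Proof.* (a) The sequences $\|f\|_k$ and $\|\phi_i\|_k$ are bounded, so the seminorms have a common Lipschitz constant on $\operatorname{span}\{f,\phi_1,\dots,\phi_n\}$. They therefore converge uniformly on its unit sphere, and $\alpha_k\to0$.

By compactness and the first half of (H2), the points of $K_k$ of length at most $\rho$ approach $K_0$ uniformly. By the second half, the 1-Lipschitz functions $\operatorname{dist}(\cdot,K_k)$ tend to zero pointwise on $K_0$, hence uniformly on its compact subsets. Thus $\beta_k\to0$.

Choose $\kappa_1,\kappa_2>0$ with $\kappa_1|A|\le\|L(A)\|_0\le\kappa_2|A|$. Some point of $K_k$ is within $\beta_k$ of $M$, so

$$(1-\alpha_k)\,e_0(A^k)\le e_k(A^k)\le(1+\alpha_k)(v+\kappa_2\beta_k)+\varepsilon_k. \tag{2}$$

For $\alpha_k\le\frac12$ this gives $e_0(A^k)\le v+4v\alpha_k+3\kappa_2\beta_k+2\varepsilon_k$. Hence for large $k$ we have $|A^k|\le\rho$, and there is $B^k\in K_0$ with

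$$|B^k-A^k|\le\beta_k,\qquad v\le e_0(B^k)\le v+c_1\delta_k, \tag{3}$$

where $c_1=4v+4\kappa_2+2$. Part (a) follows from (2) and (3).

(b) Put

$$d(A,B)=\min\{|A-B|,\,|A+B|\}.$$

For a nonempty compact set $K\subset\mathbb R^n$ and $t>0$, let $\mathcal G_t(K)$ consist of those $(\phi_1,\dots,\phi_n)\in W^n$ for which some $B\in K$ satisfies

$$e_0(A)\ge e_0(B)\bigl(1+t\,d(A,B)^2\bigr)\qquad\text{for all }A\in K. \tag{4}$$

Identify $W$ with $\mathbb R^m$ and let $t\to0$ in the lemma below. Since nondegenerate Gaussian measures have the same null sets as Lebesgue measure, almost every element of $W^n$ lies in $\mathcal G_t(K)$ for some $t>0$. Apply this to each nonempty set

$$K=K_0\cap\{|A|\le R\},\qquad R=1,2,\dots.$$

Discard the resulting null sets and the null set of linearly dependent $n$-tuples.

For any remaining basis take $R\ge\rho+1$. Then $K$ contains $M$, and contains $B^k$ for large $k$. The point $B$ in (4) minimizes $e_0$ on $K$, so it belongs to $M$. Call it $A^0$.

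If $v=0$, then $f=L(A^0)$ and $e_0(A)\ge\kappa_1|A-A^0|$. Thus $M=\{A^0\}$, and (1) follows from (3).

If $v>0$, then (4) gives $M\subset\{A^0,-A^0\}$, and (3) and (4) give

$$d(B^k,A^0)^2\le \frac{c_1\delta_k}{tv}.$$

When $-A^0\in M$, we have $d(B^k,A^0)=\operatorname{dist}(B^k,M)$. Otherwise $B^k\to A^0$ by (a), and the same equality holds for large $k$. Since eventually $\beta_k\le\delta_k^{1/2}$, we obtain (1) with $c=1+(c_1/(tv))^{1/2}$.

(c) Suppose $M=\{A^0,-A^0\}$ with $A^0\neq0$. Convexity of $e_0$ gives $\|f\|_0=e_0(0)\le v$, so both of the last two conditions fail. Under either of the first two, $0$ would belong to $K_0$ and would be a third point of $M$. ∎

It remains to prove the lemma on which (b) rests. We regard a basis in $\mathbb R^m$ as an $m\times n$ matrix $\Phi$, so that $L(A)=\Phi A$.

**LEMMA.** *Let $m\ge n$, let $\|\cdot\|_0$ be any norm on $W=\mathbb R^m$, let $f\in\mathbb R^m$, and let $K$ be a nonempty compact subset of $\{|A|\le R\}$. Let $\Phi=\Phi_0+\eta G$, where $\Phi_0$ is fixed, $\eta>0$, and $G$ has independent standard normal entries. Put $S=\max_{A\in K}|f-\Phi_0A|$. Then, with an absolute constant $c_0$,*

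$$\Pr\{\Phi\notin\mathcal G_t(K)\}\le c_0\,tR\sqrt n\,\bigl(R\sqrt m+S/\eta\bigr)\qquad(t>0). \tag{5}$$

*Proof.* Dividing $f$ and $\Phi$ by $\eta$, we may take $\eta=1$. Put $X=tR\sqrt n\,(R\sqrt m+S)$. By taking $c_0\ge4$ we may assume $X\le\frac14$, and then $tR^2\le\frac14$.

First let $K=\{B_1,\dots,B_N\}$ be finite. We shall map the whole space of matrices injectively into $\mathcal G_t(K)$ with little loss of measure. Write $e_\Phi(A)=\|f-\Phi A\|_0$. Let $\Omega_j$ be the set of $\Phi$ for which $j$ is the first index $i$ minimizing

$$\frac{e_\Phi(B_i)}{1+t|B_i|^2}.$$

These Borel sets partition the space of matrices. For $\Phi\in\Omega_j$, let $q$ be the minimum value and put

$$B=B_j,\qquad r=f-\Phi B,\qquad \sigma=\frac{2t}{1+t|B|^2},\qquad \Phi'=T_j\Phi=\Phi+\sigma\,rB^{T}.$$

Then

$$f-\Phi'A=(f-\Phi A)-\sigma\langle A,B\rangle r,\qquad \sigma\|r\|_0=2tq .$$

In particular $e_{\Phi'}(B)=q(1-t|B|^2)\le q$. For $A\in K$, the triangle inequality and the definition of $q$ give

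$$
\begin{aligned}
e_{\Phi'}(A)&\ge e_\Phi(A)-2tq\,|\langle A,B\rangle|\\
&\ge q\bigl(1+t|A|^2-2t|\langle A,B\rangle|\bigr)\\
&=e_{\Phi'}(B)+tq\,d(A,B)^2 .
\end{aligned}\tag{6}
$$

Hence $\Phi'\in\mathcal G_t(K)$. Moreover, the second inequality in (6) is strict when $A=B_i$ with $i<j$. So $j$ is the first index minimizing $e_{\Phi'}(B_i)$, and is determined by $\Phi'$. The sets $T_j\Omega_j$ are therefore disjoint.

The map $T_j$ is affine. Its linear part $\Phi\mapsto\Phi(I-\sigma BB^T)$ has determinant $(1-\sigma|B|^2)^m$, and $\sigma|B|^2\le\frac12$. Changing variables on each $\Omega_j$, we find

$$\Pr\{\Phi\in\mathcal G_t(K)\}\ge\sum_j\Pr\{\Phi\in T_j\Omega_j\}=\mathbb E\exp Z\ge1+\mathbb EZ, \tag{7}$$

where, on $\Omega_j$,

$$Z=m\log(1-\sigma|B|^2)-\sigma\langle r,GB\rangle-\tfrac12\sigma^2|r|^2|B|^2 .$$

The last two terms are the logarithm of the ratio of the Gaussian densities at $\Phi'$ and $\Phi$.

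Now $r=u-GB$, where $u=f-\Phi_0B$ and $|u|\le S$. Let $P$ be the orthogonal projection onto the span of $f$ and the columns of $\Phi_0$. It has rank at most $n+1$, and $Pu=u$. Using $\sigma\le2t$ and $\log(1-x)\ge-x-x^2$ on $[0,\frac12]$, we obtain

$$
\begin{aligned}
-Z\le{}&2tR^2\,\|G^TG-mI\|_{\rm op}+2tRS\,\|PG\|_{\rm op}\\
&+4mt^2R^4+2t^2R^2\bigl(S+R\|G\|_{\rm op}\bigr)^2 .
\end{aligned}\tag{8}
$$

The right side does not depend on $j$. For a $p\times n$ standard Gaussian matrix $H$, there is an absolute constant $c_2$ with

$$\mathbb E\|H\|_{\rm op}^2\le c_2(p+n),\qquad\text{and}\qquad \mathbb E\|H^TH-pI\|_{\rm op}\le c_2\sqrt{pn}\ \text{ if }p\ge n;$$

see [13, Sections 4.4 and 4.6]. Thus the first two terms of (8) have expectation $O(X)$ and the last two have expectation $O(X^2)$, with absolute constants. By (7), this proves (5) for finite $K$.

For compact $K$, choose finite subsets $F_l$ converging to $K$ in the Hausdorff metric. The set $\mathcal G_t(K)$ is closed. If $\Phi\in\mathcal G_t(F_l)$ for infinitely many $l$, take a convergent subsequence of the corresponding points $B$, approximate any $A\in K$ from $F_l$, and pass to the limit in (4). This shows $\Phi\in\mathcal G_t(K)$. Consequently

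$$\Pr\{\Phi\in\mathcal G_t(K)\}\ge\limsup_l\Pr\{\Phi\in\mathcal G_t(F_l)\}.$$

Passing from $K$ to $F_l$ does not increase $S$, so (5) follows. ∎

*Remark.* The lemma also gives an explicit constant. In its setting, suppose that all the $K_k$ equal $K$ and that $\varepsilon_k=0$. Then $e_0(A^k)\le(1+4\alpha_k)v$ whenever $\alpha_k\le\frac12$. Hence, with probability at least $1-\gamma$,

$$d(A^k,A^0)^2\le \frac{4c_0}{\gamma}\,R\sqrt n\,\bigl(R\sqrt m+S/\eta\bigr)\,\alpha_k$$

simultaneously for all seminorms with $\alpha_k\le\frac12$. The coefficient of $\alpha_k$ is the same for every limiting norm.

*Remark.* For approximation on $m\ge n$ points we may take $W=C=\mathbb R^m$. The $\ell_p$ norms tend to the Chebyshev norm with $\alpha\le m^{1/p}-1$. Fix $f$ and a closed constraint that is convex or contains $0$. For almost every basis, the best constrained $\ell_p$ approximations then converge as $p\to\infty$, with error $O(p^{-1/2})$. This covers integer coefficients and bounds on the number of nonzero coefficients.

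Estimates like (a), and the deduction of a rate from an *assumed* growth condition, are standard in the stability theory of optimization; see Rockafellar and Wets [3, Chapter 7] and Royset [4]. Our contribution is that the growth condition (4) holds for almost every basis with no assumption on the norm or on the closed constraint set, together with the bound (5).

The closest generic results known to us need more structure. When only $f$ varies, best approximation from a closed set in finite dimensions is unique almost everywhere if the norm is strictly convex, but not in general; see Friedland and Stawiska [5, Section 2]. For convex problems, generic uniqueness goes back to the theorem of Ewald, Larman and Rogers on boundary segments of convex bodies [6], and has been developed for conic programs in [7, 8]. Drusvyatskiy, Ioffe and Lewis [9] obtain generic quadratic growth without convexity, but for semialgebraic problems with a generic linear term added to the objective. Cox [10] proves almost sure uniqueness for nonconvex problems under conditions on derivatives with respect to the random data.

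Two earlier ideas lie behind the lemma. The exchange of a quadratic perturbation for a linear one is the idea of Jensen's lemma [11, Lemma A.3]. The bound (5) is analogous to the isolating lemma of Beier and Vöcking [12] for random linear objectives on binary vectors. Since our objective has no free linear term, the exchange is made in (6) by moving the basis in the direction of the residual.

Appendix 1 treats measures on infinite-dimensional spaces, with $f$ varying along with the basis. Appendix 2 shows that the exceptional bases and the opposite pairs really occur, and that the exponent in (1) is best possible.

### APPENDIX 1: INFINITE-DIMENSIONAL FAMILIES OF DATA

**THEOREM.** *Let $(C,\|\cdot\|_0)$ be separable, of dimension at least $n$, and let $D$ be a dense linear subspace. Let $\mu$ be a Borel probability measure on $C^{n+1}$ whose null sets are preserved by translations from $D^{n+1}$. Fix a nonempty closed set $K_0$. For $\mu$-almost every $(f,\phi_1,\dots,\phi_n)$, the $\phi_i$ are linearly independent, $M$ is a single point, and (1) holds whenever (H1) and (H2) do.*

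*Proof.* We use finite-dimensional probes, as in [15]. Call a Borel set $E\subset C^{n+1}$ *thin* if there is a linear map $J:\mathbb R^p\to D^{n+1}$ such that $\{y:x+Jy\in E\}$ is Lebesgue null for every $x\in C^{n+1}$. Fubini's theorem then gives $\mu(E-Jy)=0$ for some $y$, so $\mu(E)=0$.

The data with dependent $\phi_i$ form a thin set. Indeed, if $h_1,\dots,h_n\in D$ are independent, the elements $\phi_i+yh_i$ are dependent for only finitely many real $y$.

For $h\in D$ with $\|h\|_0=1$, define

$$N_h(g)=\sup\{\xi(g):\xi\in C^*,\ \|\xi\|\le1,\ \xi(h)\ge\tfrac12\}.$$

This function is 1-Lipschitz, and

$$s/2\le N_h(g+sh)-N_h(g)\le s\qquad(s\ge0). \tag{9}$$

Taking for $\xi$ a norming functional of $g$ shows that

$$N_h(g)=\|g\|_0\qquad\text{if }g\ne0\text{ and }\bigl\|\,g/\|g\|_0-h\bigr\|_0\le\tfrac12. \tag{10}$$

Write $r(A)=f-L(A)$. Adding $(bh,z_1h,\dots,z_nh)$ to the data adds $(b-\langle z,A\rangle)h$ to $r(A)$.

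*Local growth.* Fix $h$ and a nonempty compact $Q\subset\mathbb R^n$. Let $E$ be the set of data for which there are no $B\in Q$ and $\kappa>0$ with

$$N_h(r(A))\ge N_h(r(B))+\kappa|A-B|^2\qquad(A\in Q). \tag{11}$$

Its complement is a countable union of closed sets. To show that $E$ is thin, fix the data, and let $E'$ be the set of $(b,z)\in\mathbb R^{n+1}$ for which the translated data lie in $E$.

By (9), for each real $\lambda$ the equation $N_h(r(A)+sh)=\lambda$ has a unique solution $s=s(\lambda,A)$, continuous in $(\lambda,A)$. Put

$$w(\lambda,z)=\max_{A\in Q}\{s(\lambda,A)+\langle z,A\rangle\}.$$

This is convex and Lipschitz in $z$. Its difference quotients in $\lambda$ lie in $[1,2]$, so $w(\cdot,z)$ is a Lipschitz bijection of $\mathbb R$.

Fix $\lambda$. By Alexandrov's theorem [11, Theorem A.2], a finite convex function on $\mathbb R^n$ has a second-order expansion at almost every point. Let $z$ be such a point for $w(\lambda,\cdot)$, and let $B$ attain the maximum. Then $B$ is the gradient at $z$, and for some $\Gamma>0$,

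$$w(\lambda,z+y)\le w(\lambda,z)+\langle B,y\rangle+\Gamma|y|^2 .$$

This holds for small $y$ by the expansion, and then for all $y$, with larger $\Gamma$, by the Lipschitz property. Taking $y=(A-B)/(2\Gamma)$ gives

$$w(\lambda,z)-\langle z,A\rangle-s(\lambda,A)\ge\frac{|A-B|^2}{4\Gamma}\qquad(A\in Q),$$

and the left side vanishes at $B$. By (9), the data translated by $(w(\lambda,z),z)$ satisfy (11) with $\kappa=1/(8\Gamma)$.

The Borel set $\{(\lambda,z):(w(\lambda,z),z)\in E'\}$ thus has a null section for each $\lambda$. By Fubini's theorem it has a null section for almost every $z$. The Lipschitz bijection $w(\cdot,z)$ carries that section onto the corresponding section of $E'$. Hence $E'$ is null and $E$ is thin.

*Ties.* Let $Q,Q'$ be nonempty compact sets admitting an affine function $\ell$ with $\ell\ge1$ on $Q$ and $|\ell|\le\frac14$ on $Q'$. The closed set of data satisfying

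$$\min_{A\in Q}N_h(r(A))=\min_{A\in Q'}\|r(A)\|_0 \tag{12}$$

is thin. Indeed, when $s\ell(A)h$ is added to $r(A)$, the left side increases in $s$ at a rate of at least $\frac12$, while the right side is $\frac14$-Lipschitz in $s$. Equality holds for at most one $s$.

*Conclusion.* Let $h$ range over a countable dense subset of the unit sphere of $D$. Let $Q,Q'$ range over the nonempty intersections of $K_0$ with closed balls of rational center and radius. Discard all the corresponding thin sets, and consider any remaining data. The case $v=0$ is settled as in the main theorem, so let $v>0$ and $A^0\in M$.

Choose $h$ within $\frac14$ of $r(A^0)/v$. By (10), $N_h(r(A))=e_0(A)$ near $A^0$. If $M$ had another point $A'$, we could take $\ell(A^0)=2$ and $\ell(A')=0$, and small balls about these points would give (12). Thus $M=\{A^0\}$.

Now apply (11) with a small ball containing $A^0$ in its interior. Necessarily $B=A^0$, so

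$$e_0(A)\ge v+\kappa|A-A^0|^2$$

for $A\in K_0$ near $A^0$. The points $B^k$ of (3) tend to $A^0$, and (1) follows. ∎

*Remark.* Suppose $C$ is a separable Banach space. Add to arbitrary given $f,\phi_1,\dots,\phi_n$ independent copies of a Gaussian vector of full support, however small its scale. The resulting measure satisfies the hypothesis, with $D$ the Cameron–Martin space [14, Sections 2.4 and 3.6]. The theorem therefore applies to Chebyshev approximation in $C[0,1]$ and mean approximation in $L_1[0,1]$. Unlike the main theorem, it makes no claim for a prescribed $f$.

### APPENDIX 2: SHARPNESS OF THE CONCLUSIONS

In the first two examples, $C=\mathbb R^2$, $n=1$, and

$$\|(x,y)\|_k=\max\{|x|,\ |y+(-1)^kx/k|\},$$

so the limit is the maximum norm. We take $\varepsilon_k=0$ throughout.

EXAMPLE 1. *Exceptional bases must be allowed, even for generic $f$.* Let $\phi_1=(1,0)$, $K_k=\mathbb R$, and $f=(p,q)$ with $q\ne0$. The unique best parameter in problem $k$ is $p+(-1)^kqk/(k+1)$, which diverges.

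EXAMPLE 2. *Opposite pairs can occur for an open set of bases.* Let $f=(1,0)$, $K_k=\{-1,1\}$, and $\phi_1=(x,y)$ with $y>1+|x|$. Then $M=\{-1,1\}$. For large $k$ we have $e_k(a)=y+(-1)^k(x-a)/k$, so the best parameter is $(-1)^k$.

EXAMPLE 3. *The rate (1) cannot be replaced by $o(\delta_k^{1/2})$.* Let $C=\mathbb R^m$ with $m>n$, let $\|\cdot\|_0$ be Euclidean, and let $K_k=\mathbb R^n$. For each $\theta=1,\frac12,\frac13,\dots$ choose a finite $\theta^4$-net of the unit sphere. List all pairs $(\theta,u)$, with $u$ in the corresponding net, in order of decreasing $\theta$. For the $k$th pair put

$$\|g\|_k=\max\{|g|,\ (1+\theta^2)|\langle g,u\rangle|\},$$

so that $\delta_k\le\theta^2$.

Take any basis and any $f$ outside its span. By scaling $f$, assume that $r=f-L(A^0)$ has length 1. Let $w$ be a unit vector in the span of the basis, so that $w\perp r$. For each $\theta$ choose $k$ with $|u-(r\cos\theta+w\sin\theta)|\le\theta^4$. If $p=L(A-A^0)$ and $|p|\le\theta$, then

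$$e_k(A)=1+\max\{\tfrac12|p|^2,\ \tfrac12\theta^2-\theta\langle p,w\rangle\}+O(\theta^4).$$

This equals $1+\theta^2/8+O(\theta^4)$ at $p=\theta w/2$, and is at least $1+\theta^2/4-O(\theta^4)$ when $|p|\le\theta/4$. Hence

$$|L(A^k-A^0)|>\theta/4\ge\delta_k^{1/2}/4$$

for infinitely many $k$. One sequence of norms thus attains the rate for all such data.

EXAMPLE 4. *The bound (5) has the right order when $S$ is large.* Let $m\ge n\ge2$, let the norm be Euclidean, and take $K=\{\pm n^{-1/2}\}^n$, $R=\eta=1$, and $\Phi_0=0$. Let $f=Su$ with $|u|=1$, and let $t=s/(S\sqrt n)$ with $0<s\le1$. As $S\to\infty$, the right side of (5) tends to $c_0s$.

The vector $g=G^Tu$ is standard normal, and for fixed $G$,

$$e_0(A)=S-\langle g,A\rangle+O(1/S).$$

Changing the $i$th sign of the best parameter raises the error by $2|g_i|/\sqrt n+o(1)$. Condition (4) demands a rise of at least $4s/n^{3/2}+o(1)$. By Fatou's lemma, the lower limit of the left side of (5) is at least $\Pr\{\min_i|g_i|<2s/n\}$. This is bounded below by a positive absolute constant times $s$.
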